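# On the limits of the stability of persistent entropy under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atienza, Gonzalez-Diaz and Soriano-Trigueros bounded the change in persistent entropy by a function of the largest error in the input. We study how far this bound can be improved when the errors are independent Gaussians of known variance σ² and any denoising method is allowed. We assume, as they do, that the total length of the barcode is large compared with the noise. For Vietoris–Rips filtrations of general metric spaces with N points, N large, the bound can be improved only by a constant factor, in every fixed homological dimension and for every number of intervals. For the 0-th barcode of an edge-weighted connected D-regular graph, D ≥ 3, there is a transition near D = (ln N)². If D ≥ (ln N)^{2+γ} for a fixed γ > 0, denoising gains only a constant factor. If D ≤ (ln N)², the best method reduces the effective noise to σD^{1/4}/√(ln N), up to a factor O((ln D)^{3/2}) in either direction. The same rates govern the weight of a minimum spanning tree.

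## 1 Introduction

Topological data analysis describes a dataset through the barcode of a filtration. Persistent entropy [6, 16] condenses the barcode into one number, the Shannon entropy of its normalized interval lengths. Since it depends on all the intervals, including the short ones, its response to noise is a central question.

The basic answer is the stability theorem of Atienza, Gonzalez-Diaz and Soriano-Trigueros [1]. For barcodes with $n$ intervals and total length $L$, a perturbation of the filter function of size $\delta\ll L/n$ changes the entropy by at most a constant times
$$\Phi(\delta)=\frac{n\delta}{L}\ln\frac{L}{\delta}.$$
Later work gives stability bounds for related summary functions [7] and shows that persistent entropy is not Lipschitz for the 1-Wasserstein distance [10].

These results concern adversarial errors. Suppose instead that the distances between $N$ points are measured with independent Gaussian errors of variance $\sigma^2$. The largest error has order $\sigma\sqrt{\ln N}$, and the stability theorem charges this amount to each of the $n$ intervals. One could hope to do much better by cancellation or by correcting the bias. Denoising of topological summaries has been studied experimentally [8], and minimax rates are known for diagrams of piecewise Hölder signals in the bottleneck distance [11]. However, a bottleneck lower bound needs only one uncertain interval, so it does not settle the question.

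The aim of this paper is to find the smallest worst-case error of any estimator of persistent entropy. We assume that $N$ is large and $L\ge100\,n\sigma\sqrt{\ln N}$. The error then has order $\Phi(\delta)$, with $\delta$ as in Table 1.

| Input, with noise on the edges | Barcode | Effective noise $\delta$ | Up to a factor |
|---|---|---|---|
| Metric space | $k$-th, $k$ fixed | $\sigma\sqrt{\ln N}$ | $O_k(1)$ |
| Graph, $D\ge(\ln N)^{2+\gamma}$ | 0-th | $\sigma\sqrt{\ln D}$ | $O_\gamma(1)$ |
| Graph, $3\le D\le(\ln N)^2$ | 0-th | $\sigma D^{1/4}/\sqrt{\ln N}$ | $O((\ln D)^{3/2})$ |

*Table 1: Theorems 5.1 and 5.2. The last two rows hold for every connected $D$-regular graph with $N$ vertices.*

The first row says that the bound of [1] is optimal even against random noise and arbitrary processing. The other rows show how sparse a filtration must be before denoising helps. The upper bounds in the first two rows are essentially known, since they can be deduced from [1] and from bottleneck or Wasserstein stability [9, 17]. To our knowledge, the lower bounds and the estimator in the third row are new.

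The closest statistical work is that of Lepski, Nemirovski and Spokoiny [14] and of Cai and Low [4]. The latter show that the average absolute value of $N$ normal means can be estimated at the rate $1/\sqrt{\ln N}$ and no faster. We use their method of priors with matching moments. Our problem involves minima of a growing number of variables, which produces the exponent $1/4$ and the transition.

We borrow several other ideas:

- the approximation of the Boolean OR by Chebyshev polynomials [15];
- priors with an atom at zero, as in support size estimation [18];
- a two-level construction modelled on dual block composition [3];
- the computation of spanning tree weights from component sizes [5];
- unbiased estimation by inverting the heat operator [13].

Section 2 fixes the setting. Section 3 proves the lower bounds and Section 4 constructs the estimators. Section 5 combines them, and Section 6 discusses what remains open.

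## 2 Background

In this section, we recall the filtrations and the stability result under study, and we define the estimation problem. See [9] for persistent homology. Coefficients lie in an arbitrary field and logarithms are natural.

**Definition 2.1** (filtration of a weighted graph). Let $G$ be a connected graph with $N$ vertices and edge weights $w_e\ge0$. Each vertex enters the filtration at time $0$, and each clique enters at the largest weight of its edges. We write $A_k(w)$ for the $k$-th barcode with its infinite intervals removed.

If $G$ is complete and $w$ is a metric, this is the Vietoris–Rips filtration. For positive weights, $A_0(w)$ has $N-1$ intervals, whose lengths are the edge weights of a minimum spanning tree.

**Definition 2.2** (persistent entropy). A barcode with lengths $\ell_i$ has total length $\Lambda=\sum_i\ell_i$ and persistent entropy
$$E=\sum_i\frac{\ell_i}{\Lambda}\ln\frac{\Lambda}{\ell_i}.$$

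**Theorem 2.3** ([1, Section 3.5]). *Suppose that two filter functions differ by at most $\varepsilon$. Let their $k$-th barcodes $A,B$, with infinite intervals removed, have $n'$ intervals altogether, and let $L_{\max}$ be the larger total length. If $\varepsilon\le L_{\max}/(8n')$, then*
$$|E(A)-E(B)|\le\frac{4n'\varepsilon}{L_{\max}}\ln\frac{L_{\max}}{4\varepsilon}.$$

**Definition 2.4** (minimax risk). Fix $G$, $k$, $\sigma>0$ and a class $\mathcal F$ of weight vectors. We observe $Y=w+\sigma Z$, where $Z$ has independent standard normal coordinates. Define
$$\mathcal R_E(\mathcal F)=\inf_{\hat E}\ \sup_{w\in\mathcal F}\ \mathbb E\,\big|\hat E(Y)-E(A_k(w))\big|,$$
where $\hat E$ ranges over all measurable functions. Define $\mathcal R_\Lambda(\mathcal F)$ in the same way for the total length.

**Notation 2.5.** Put $\Delta=\sigma\sqrt{\ln N}$. The integer $n\ge2$ bounds the number of intervals from above and $L$ bounds the total length from below. We always assume
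$$L\ge100\,n\Delta. \tag{1}$$
Up to its constant, this is the hypothesis of Theorem 2.3 for Gaussian errors. The letters $c,C$ denote positive constants that depend only on their subscripts, and $\asymp$ means equality up to such constants.

We write $T_h$ for the Chebyshev polynomial of degree $h$. It satisfies $|T_h|\le1$ on $[-1,1]$ and
$$T_h(1+2s)=\cosh\big(2h\operatorname{arsinh}\sqrt s\big)\qquad(s\ge0). \tag{2}$$
For odd $h$, it also satisfies $|T_h(x)|\le h|x|$ on $[-1,1]$, and $|T_h'(0)|=h$.

We will use four known results.

- **Bottleneck stability** [9]. The bottleneck distance between $A_k(w)$ and $A_k(w')$ is at most $\|w-w'\|_\infty$.
- **Bernstein's inequality** [2]. If $g\in L^1(\mathbb R)$ has Fourier transform supported in $[-\Omega,\Omega]$, then $\|g'\|_1\le\Omega\|g\|_1$.
- **The Gaussian Poincaré inequality.** For Lipschitz $\Psi$, we have $\operatorname{Var}\Psi(Z)\le\mathbb E\|\nabla\Psi(Z)\|_2^2$.
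- **Spanning trees with many leaves** [12]. A connected graph with $N$ vertices and minimum degree at least $3$ has a spanning tree with at least $N/4+2$ leaves.

## 3 Lower bounds for persistent entropy

A vertex stops being isolated when its lightest edge appears. We construct two random weightings in which this time differs for many vertices, although the noisy observations are nearly identical in law. We first treat one vertex and then assemble graphs and metric spaces.

### 3.1 Preliminary lemmas

For a signed measure $\chi=\chi^+-\chi^-$, let $\|\chi\|$ be its total variation norm.

**Lemma 3.1.** *For $h\ge1$ and $s>0$, there is a finitely supported signed measure $\chi$ on $[0,1]$ such that $\|\chi\|\le\cosh(2h\sqrt s)$ and $\int p\,d\chi=p(-s)$ for every polynomial $p$ of degree at most $h$.*

*Proof.* Use Lagrange interpolation at the points $z_j=(1-\cos(j\pi/h))/2$, $0\le j\le h$. The coefficient of $p(z_j)$ in $p(-s)$ has sign $(-1)^j=T_h(1-2z_j)$. Hence the absolute values of the coefficients add up to $T_h(1+2s)$. Now apply (2). ∎

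**Remark 3.2.** Suppose that $\int p\,d\chi=p(x_0)$ in degrees at most $h$, with $x_0$ outside the support of $\chi$. Then $\|\chi^+\|=1+\|\chi^-\|$. Writing $[x_0]$ for the unit mass at $x_0$, we obtain two probability measures
$$\chi^+/\|\chi^+\|\qquad\text{and}\qquad([x_0]+\chi^-)/\|\chi^+\|$$
with the same moments up to order $h$. The first has no mass at $x_0$, and the second has mass at least $1/\|\chi\|$ there.

The next estimate is standard (compare [4]). Let $\varphi$ be the standard normal density.

**Lemma 3.3.** *Let $\kappa\le1/(4e)$. If two probability measures $\nu_0,\nu_1$ on $[-\sqrt{\kappa h},\sqrt{\kappa h}]$ have the same moments up to order $h$, then*
$$\|\nu_1*\varphi-\nu_0*\varphi\|_1\le3(e\kappa)^{(h+1)/2}.$$

*Proof.* Let $d_j$ be the difference of the $j$-th moments, so that $d_j^2\le4(\kappa h)^j$. Expand $\varphi(y-x)=\varphi(y)\sum_j\mathrm{He}_j(y)x^j/j!$ in Hermite polynomials. By Cauchy–Schwarz and orthogonality, the square of the norm is at most
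$$\sum_{j>h}d_j^2/j!\le4\sum_{j>h}(e\kappa)^j\le9(e\kappa)^{h+1}.\qquad∎$$

### 3.2 Hiding a maximum

For $x\in\mathbb R^r$, put $M(x)=\max\{0,x_1,\dots,x_r\}$.

**Definition 3.4** (hiding pair). Let $a>0$. Two random vectors $X^0,X^1$ in $[-\Delta,\Delta]^r$ form an *$a$-hiding pair* if:

1. $\mathbb E\,|M(X^i)-ia|\le a/50$ for $i=0,1$;
2. the laws of $X^0+\sigma Z$ and $X^1+\sigma Z$ are at total variation distance at most $N^{-2}$.

By scaling, we may take $\sigma=1$ in the proofs of this subsection. The following lemma raises a one-dimensional error to a power of order $\sqrt r$. This is the origin of the threshold $(\ln N)^2$.

**Lemma 3.5.** *Let $\sigma=1$, and let $\nu_0,\nu_1$ be probability measures on $[-\Delta,\Delta]$ with*
$$\nu_0(\{a\})=0,\qquad\nu_1(\{a\})=\theta,\qquad\int_{x>0,\ x\ne a}x\,d\nu_i\le\frac a{100r}\quad(i=0,1). \tag{3}$$
*Put $\eta=\|\nu_1*\varphi-\nu_0*\varphi\|_1$ and $K=\lfloor\sqrt{r\theta}/50\rfloor$. Suppose that $(r\eta)^{K+1}\le N^{-2}$, and that $K\ge1$ or $\theta\ge0.99$. Then there is an $a$-hiding pair in $\mathbb R^r$.*

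*Proof.* We first choose random variables $U_0,U_1\in[0,1]$ with the same moments up to order $K$. If $K=0$, take $U_i=i$. Otherwise, apply Lemma 3.1 with $h=K$ and $s=1/(400K^2)$, change variables by $z\mapsto(z+s)/(1+s)$, and use Remark 3.2. Since $\cosh(0.1)<1.006$, this gives
$$\mathbb P(U_0=0)\ge0.99,\qquad U_1\ge1/(401K^2).$$
Given $U_i$, let the coordinates of $X^i$ be independent with law $(1-U_i)\nu_0+U_i\nu_1$.

Let $\zeta_i$ be the indicator that some coordinate of $X^i$ equals $a$. Then $\mathbb P(\zeta_0=1)\le0.01$. If $K\ge1$, we have
$$\mathbb P(\zeta_1=0)\le\exp\big(-r\theta/(401K^2)\big)\le e^{-6}.$$
If $K=0$, this probability is at most $1-\theta\le0.01$. Moreover, (3) gives $\mathbb E|M(X^i)-a\zeta_i|\le a/100$. This proves the first condition.

Write $g_i=\nu_i*\varphi$. The density of $X^i+Z$ is
$$\sum_{S\subseteq\{1,\dots,r\}}\mathbb E\big[U_i^{|S|}\big]\prod_{j\in S}(g_1-g_0)(y_j)\prod_{j\notin S}g_0(y_j).$$
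The terms with $|S|\le K$ do not depend on $i$. As $r\eta\le1$, the total variation distance is at most
$$\tfrac12\sum_{j>K}(r\eta)^j/j!\le(r\eta)^{K+1}.\qquad∎$$

**Proposition 3.6** (existence of hiding pairs). *Let $1\le r\le N$.*

*(a) If $\gamma>0$, $r\ge\frac14(\ln N)^{2+\gamma}$ and $N$ is large in terms of $\gamma$, there is an $a$-hiding pair with $a\ge c_\gamma\,\sigma\sqrt{\ln r}$.*

*(b) For large $N$ and every $r$, there is an $a$-hiding pair with*
$$a\ge\frac{c\,\sigma}{(\ln 2r)^{3/2}}\min\Big\{1,\frac{r^{1/4}}{\sqrt{\ln N}}\Big\}.$$

*Proof.* (a) Put
$$\beta=\frac{\gamma}{2+\gamma},\qquad h=\Big\lfloor\frac\beta2\ln r\Big\rfloor,\qquad\kappa=e^{-1-12/\beta},\qquad a=\sqrt{\kappa h}\le\Delta.$$
Apply Lemma 3.1 with $s=1$, the change of variables $z\mapsto-az$, and Remark 3.2. We obtain measures $\nu_0,\nu_1$ on $[-a,0]\cup\{a\}$ satisfying (3), with $\theta\ge e^{-2h}\ge r^{-\beta}$.

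Lemma 3.3 gives $\eta\le3r^{-3}\le r^{-2}$. Also, $r\theta\ge r^{2/(2+\gamma)}\ge\frac14(\ln N)^2$, so $K+1\ge(\ln N)/100$. For large $N$, it follows that $K\ge1$ and
$$(r\eta)^{K+1}\le N^{-(\ln r)/100}\le N^{-2}.$$
Lemma 3.5 applies.

(b) Here we let the measures have a very small mass to the right of $a$. This allows a much larger $a$ for a given number of matching moments.

Put $J=2\lceil\log_2r\rceil+48$. Let $q$ be the least odd integer with $q\ge5$ and $qJ\ge300(\ln N)/\sqrt r$, and put $h=qJ$. Then
$$h\le5J+300(\ln N)/\sqrt r\le C\ln N. \tag{4}$$
Let $H=c_0\sqrt h$, where the absolute constant $c_0$ is small enough that $9H^2\le\min\{h/(4e),\ln N\}$. Define
$$s=\frac1{400h^2},\qquad b=\frac{4H}q,\qquad\xi(z)=\sqrt{b^2+H^2(z+s)},\qquad a=\xi(0)-b.$$
Since $H^2s=b^2/(6400J^2)$ and $b\le0.8H$, we have
$$\frac b{13000J^2}\le a\le b,\qquad b+a\le\xi(z)\le1.3H\quad(0\le z\le1). \tag{5}$$

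Let $\chi$ be given by Lemma 3.1 for $h$ and $s$, so that $\|\chi\|<1.006$. If $P$ has degree at most $2h$, then $P(\xi(z))+P(-\xi(z))$ is a polynomial of degree at most $h$ in $z$. As $\xi(-s)=b$, we get
$$P(-b)+P(b)=\int\big(P(-\xi)+P(\xi)\big)\,d\chi. \tag{6}$$
Consider the polynomial
$$\omega(y)=\Big(\frac by\,T_q\Big(\frac y{4H}\Big)\Big)^J.$$
It has degree at most $h$, and $\omega(0)=1$ because $J$ is even. For $|y|\le4H$, it satisfies $0\le\omega(y)\le\min\{1,b/|y|\}^J$.

Given $p$ of degree at most $h$, apply (6) to $P(x)=p(x+b+a)\,\omega(x+b)$:
$$p(a)=\int p(a+b-\xi)\,\omega(b-\xi)\,d\chi+\int p(a+b+\xi)\,\omega(b+\xi)\,d\chi-p(a+2b)\,\omega(2b).$$
The right side is $\int p\,d\chi'$ for a finitely supported signed measure $\chi'$ on $[-3H,3H]$. By (5), the first term contributes a measure on $(-\infty,0]$ of norm less than $1.006$.

The other two terms contribute masses at points $a+y$ with $y\ge2b$. Their norm is at most $2.006\cdot2^{-J}$, and their absolute first moment is at most
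$$2.006\,\sup_{y\ge2b}(a+y)(b/y)^J\le7b\,2^{-J}\le\frac a{100r}.$$
The last inequality uses (5), $2^{J/2}\ge J^2$ and $2^{J/2}\ge2^{24}r$. Thus $\|\chi'\|\le1.01$, and Remark 3.2 gives $\nu_0,\nu_1$ satisfying (3) with $\theta\ge0.99$.

Lemma 3.3 gives $\eta\le2^{1-h}$. Since $h\ge5J$, we have $r\eta\le2^{-h/2}$. Since $K+1\ge\sqrt r/51$, it follows that
$$(r\eta)^{K+1}\le2^{-h\sqrt r/102}\le N^{-2}.$$
So Lemma 3.5 applies. Finally, (5) gives $a\ge c/(J\sqrt h)$, and (4) turns this into the stated bound. ∎

### 3.3 From maxima to persistent entropy

We now show that a hiding pair forces an error in the entropy, provided that the barcode contains one long interval.

**Lemma 3.7.** *Assume (1), let $1\le m\le N$ with $N\ge10$, and suppose that there is an $a$-hiding pair in $\mathbb R^r$. Suppose that $\mathcal F$ contains weights $w(x)$ for all $x=(x_1,\dots,x_m)\in([-\Delta,\Delta]^r)^m$, with the following properties.*

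- *There are $mr$ fixed edges carrying the weights $5\Delta-x_{v,j}$. The other weights do not depend on $x$.*
- *The barcode has at most $n$ intervals. One has length $L$, a fixed number have length $3\Delta$, and the others are $\mu$ intervals of length $\ell_*-M(x_v)$ for each $v$. Here $\mu$ and $\ell_*\in\{2\Delta,5\Delta\}$ are fixed.*

*Then*
$$\mathcal R_E(\mathcal F)\ge\frac{\mu ma}{30L}\ln\frac L\Delta,\qquad\mathcal R_\Lambda(\mathcal F)\ge\frac{\mu ma}{10}.$$

*Proof.* Put $\Gamma=L^{-1}\ln(L/\Delta)$. All lengths other than $L$ lie in $[\Delta,5\Delta]$, so by (1) their sum is at most $0.05L$. For any such length $\ell_j$,
$$\frac{\partial E}{\partial\ell_j}=\frac1{\Lambda^2}\sum_i\ell_i\ln\frac{\ell_i}{\ell_j}.$$
This is at most $\Gamma$. Since $L/\Delta\ge200$, it is also at least
$$\frac{\ln(L/\Delta)-1.05\ln5}{1.05^2\,L}\ge\frac\Gamma2.$$
Let $E_*$ be the entropy at $x=0$ and let $\Sigma=\sum_vM(x_v)$. Integrating the derivatives gives
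$$E_*-\Gamma\mu\Sigma\le E\le E_*-\tfrac12\Gamma\mu\Sigma.$$

Under hypothesis $i\in\{0,1\}$, let the $x_v$ be independent copies of $X^i$. By Markov's inequality, $|\Sigma-ima|\le ma/5$ with probability at least $0.9$. On these two events, the entropies are separated by a gap $g=\Gamma\mu ma/5$.

Given an estimator with risk $\mathcal R$, test the hypotheses by comparing it with the midpoint of the gap. Each error probability is at most $0.1+2\mathcal R/g$. The two laws of $Y$ are at total variation distance at most $mN^{-2}\le0.1$, so the error probabilities add up to at least $0.9$. Hence $\mathcal R\ge g/6$.

For the total length, the same argument applies with $g=3\mu ma/5$. ∎

### 3.4 Lower bounds for graphs and metric spaces

Let $\mathcal W(G,L)$ be the class of positive weights on $G$ whose 0-th barcode has total length at least $L$. For this class, $n=N-1$.

**Proposition 3.8.** *Let $G$ be connected and $D$-regular with $D\ge3$ and $N\ge10$, and put $r=\lceil D/2\rceil-1\ge D/4$. Assume (1). If there is an $a$-hiding pair in $\mathbb R^r$, then*
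$$\mathcal R_E(\mathcal W(G,L))\ge\frac{cNa}L\ln\frac L\Delta,\qquad\mathcal R_\Lambda(\mathcal W(G,L))\ge cNa.$$
*If $G$ is complete, these bounds hold already for the subclass of metrics.*

*Proof.* Take a spanning tree with at least $N/4+2$ leaves, and a maximum cut of $G$. Every vertex has at least half of its neighbours across the cut. One side contains a set $I$ of at least $N/8+1$ leaves of the tree. The graph $G-I$, which we call the core, is connected, and every vertex of $I$ has at least $r+1$ neighbours in it.

Fix $v_*\in I$ and assign weights as follows.

- The edges of the core have weight $3\Delta$.
- The edges at $v_*$ have weight $L$.
- For each $v\in I\setminus\{v_*\}$, a fixed set of $r$ edges from $v$ to the core have weights $5\Delta-x_{v,j}$.
- All remaining edges have weight $5\Delta$.

The core becomes connected at time $3\Delta$. A vertex $v\in I\setminus\{v_*\}$ is isolated until time $5\Delta-M(x_v)$, when it joins the core. The vertex $v_*$ joins at time $L$. So Lemma 3.7 applies with $\mu=1$ and $m\ge N/8$.

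The weights away from $v_*$ lie in $[3\Delta,6\Delta]$, and $L\ge6\Delta$. Hence all triangle inequalities hold. ∎

Let $\mathcal M_k(N,n,L)$ be the class of metrics on $N$ points whose $k$-th Vietoris–Rips barcode has at most $n$ finite intervals, of total length at least $L$. Such a barcode never has more than $N^{k+1}$ intervals.

**Proposition 3.9.** *Let $k\ge1$, let $N$ be large in terms of $k$, and let $2\le n\le N^{k+1}$. Under (1),*
$$\mathcal R_E(\mathcal M_k(N,n,L))\ge c_k\Phi(\Delta).$$

*Proof.* Put
$$m=\min\Big\{\Big\lfloor\frac N{4k+4}\Big\rfloor,\ \big\lfloor(n-1)^{1/(k+1)}\big\rfloor\Big\},\qquad r=N-(k+1)(m+3).$$
Then $c_kn\le m^{k+1}\le n-1$ and $r\ge N/2$. We divide the $N$ points into the following sets.

- The set $S_0$ has $r+1$ core points at mutual distance $3\Delta$, and $m$ further points. The $v$-th further point is at distance $5\Delta-x_{v,j}$ from the $j$-th core point, for $j\le r$. All other distances in $S_0$ are $5\Delta$.
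- Each of $S_1,\dots,S_k$ has $m+1$ points at mutual distance $6\Delta$. Points in two different sets among $S_0,\dots,S_k$ are at distance $3\Delta$.
- The set $S_*$ consists of $k+1$ pairs. Distances are $2L$ within a pair and $L$ between pairs. Points of $S_*$ are at distance $2L$ from all points outside $S_*$.

This is a metric. Indeed, within $S=S_0\cup\dots\cup S_k$ and within $S_*$, the nonzero distances differ by a factor of at most two, and both diameters are at most $2L$.

Before time $2L$, the complex is the disjoint union of the complexes of $S$ and $S_*$. From then on, it is a simplex. During $[L,2L)$, the complex of $S_*$ is the boundary of a cross-polytope, which is a $k$-sphere. It contributes one interval of length $L$.

The complex of $S$ is discrete before time $3\Delta$ and is a simplex from time $6\Delta$ on. In between, it is the join of $\operatorname{Rips}(S_0,t)$ with the discrete sets $S_1,\dots,S_k$. By the Künneth formula for joins, its $k$-th homology is
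$$\tilde H_0(\operatorname{Rips}(S_0,t))\otimes\tilde H_0(S_1)\otimes\dots\otimes\tilde H_0(S_k),$$
naturally in $t$. It therefore contributes $m^k$ copies of $[3\Delta,\,5\Delta-M(x_v))$ for each $v$.

Apply Lemma 3.7 with $\mu=m^k$. By Proposition 3.6(a) with $\gamma=1$, we may take $a\ge c\Delta$. ∎

## 4 Estimators of persistent entropy

We first reduce the estimation of entropy to that of simpler sums. For graphs, we then express these sums by local terms and remove the noise from each term.

### 4.1 Truncated total length

For $u\ge0$, define the *truncated total length* $\Lambda_u=\sum_i(\ell_i-u)_+$. Thus $\Lambda_0=\Lambda$.

**Lemma 4.1.** *Suppose that the barcodes in $\mathcal F$ have at most $n$ intervals and total length at least $L\ge3\delta$. Suppose that there are estimators $\hat\Lambda_u$, measurable in $(u,Y)$, with $\mathbb E|\hat\Lambda_u-\Lambda_u|\le C_0n\delta$ for all $u\ge0$ and $w\in\mathcal F$. Then*
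$$\mathcal R_E(\mathcal F)\le(1+3C_0)\,\Phi(\delta).$$

*Proof.* Since $\Lambda-\Lambda_u=\sum_i\min\{\ell_i,u\}$, direct integration gives
$$E+1=\int_0^\Lambda\Big(1-\frac{\Lambda_u}\Lambda\Big)\frac{du}u.$$
The range $u\le\delta$ contributes at most $n\delta/\Lambda$.

Put $\hat\Lambda=\max\{\hat\Lambda_0,L\}$, and let $y_u$ be the point of $[0,1]$ nearest to $\hat\Lambda_u/\hat\Lambda$. Considering the cases $y_u=0$, $0<y_u<1$ and $y_u=1$, we find
$$|y_u\Lambda-\Lambda_u|\le|\hat\Lambda_u-\Lambda_u|+|\hat\Lambda-\Lambda|.$$
Define
$$\hat E=-1+\int_\delta^{\hat\Lambda}(1-y_u)\frac{du}u.$$
Changing the upper limit to $\Lambda$ costs at most $|\hat\Lambda-\Lambda|/L$, and $|\hat\Lambda-\Lambda|\le|\hat\Lambda_0-\Lambda|$. Hence
$$\mathbb E|\hat E-E|\le(1+C_0)\frac{n\delta}L+2C_0\frac{n\delta}\Lambda\ln\frac\Lambda\delta.$$
The result follows because $(\ln y)/y$ is decreasing for $y\ge3$. ∎

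### 4.2 A local formula for the 0-th barcode

In the rest of this section, $G$ is connected and has maximum degree at most $D$, where $D\ge3$.

**Definition 4.2** (growth time). For real weights $x$, a vertex $v$ and $2\le m\le N$, let $\tau_{v,m}(x)$ be the least $t$ for which the component of $v$ in the graph with edges $\{e:x_e\le t\}$ has at least $m$ vertices.

**Lemma 4.3.** *For positive weights $w$ and $u\ge0$, the barcode $A_0(w)$ satisfies*
$$\Lambda_u=\sum_{m=2}^N\frac{\Sigma_m(w)}{m(m-1)},\qquad\text{where}\quad\Sigma_m(x)=\sum_v(\tau_{v,m}(x)-u)_+.$$

*Proof.* Suppose that the component of $v$ at time $t$ has $j$ vertices. Then
$$\sum_{m=2}^N\frac{\mathbf 1[\tau_{v,m}>t]}{m(m-1)}=\frac1j-\frac1N.$$
Summing over $v$ gives the number of components minus one, which is the number of finite intervals longer than $t$. Integrate over $t\ge u$. ∎

**Lemma 4.4.** *Fix $v$ and $m$.*

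*(a) For every $x$, there is a set $F$ of at most $2mD$ edges such that, for all $z$,*
$$|\tau_{v,m}(x+z)-\tau_{v,m}(x)|\le\max_{e\in F}|z_e|.$$

*(b) There is a family of at most $D^{2m}$ pairs $(F_1,F_0)$ of disjoint edge sets such that, for all $x$ and $u$,*
$$(\tau_{v,m}(x)-u)_+=\sum_{(F_1,F_0)}\lambda_{F_1,F_0}(x).$$
*Here $\lambda_{F_1,F_0}(x)$ is the length of $\{t\ge u:\max_{F_1}x\le t<\min_{F_0}x\}$, with $\max_\emptyset=-\infty$. In each pair, $F_0\neq\emptyset$, $|F_1\cup F_0|\le mD$, and every edge has an endpoint within graph distance $m-2$ of $v$.*

*Proof.* (a) Put $\tau=\tau_{v,m}(x)$. The component of $v$ formed by the edges of weight less than $\tau$ has fewer than $m$ vertices, and the edges leaving it have weight at least $\tau$. There is also a tree with $m$ vertices, containing $v$, whose weights are at most $\tau$. Let $F$ consist of these leaving edges and tree edges. The former bound $\tau_{v,m}(x+z)$ from below, and the latter bound it from above.

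(b) Order the edges and explore from the set $\{v\}$. At each step, take the first unexamined edge leaving the current set and ask whether $x_e\le t$. If so, add its other endpoint. Stop when the set has $m$ vertices or no such edge remains.

For each possible run that ends with fewer than $m$ vertices, let $F_1$ and $F_0$ be the edges with positive and negative answers. Since $G$ is connected, $F_0\ne\emptyset$. The event $\tau_{v,m}(x)>t$ is the disjoint union of the events $\max_{F_1}x\le t<\min_{F_0}x$. Integration over $t\ge u$ gives the formula.

A run is determined by the positions of its fewer than $m$ positive answers among at most $mD$ questions. So the number of runs is at most $\sum_{j<m}\binom{mD}j\le(eD)^m\le D^{2m}$. ∎

### 4.3 Removing the noise from one term

Take $\sigma=1$. We want to exchange the noise $Z$ for a smaller noise $W$ whose characteristic function is supported in $[-\Omega,\Omega]$. Deconvolving all $r$ variables of a term would cost a factor $\exp(Cr\Omega^2)$. The next lemma uses a Chebyshev polynomial to deconvolve only about $\sqrt r$ of them at a time.

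**Lemma 4.5.** *Let $\lambda=\lambda_{F_1,F_0}$ depend on at most $r$ variables, where $r\ge6$. Let $0<\varepsilon<1$ and $K=\lceil\sqrt r\ln(2/\varepsilon^2)\rceil$. Let $W$ have independent, identically distributed coordinates, with second moment at most $b^2$ and characteristic function supported in $[-\Omega,\Omega]$. Then there is a smooth function $\psi$ of the same variables such that, for all $x$ and $e$,*
$$|\mathbb E\psi(x+Z)-\mathbb E\lambda(x+W)|\le14r^2b\varepsilon,\qquad|\partial_e\psi|\le r^{2K}\exp(3K\Omega^2).$$

*Proof.* Define
$$Q(j)=T_K\Big(\frac{r+1-2j}{r-1}\Big)\Big/\,T_K\Big(\frac{r+1}{r-1}\Big).$$
Then $Q(0)=1$, and (2) gives $|Q(j)|\le2\exp(-K/\sqrt r)\le\varepsilon^2$ for $1\le j\le r$.

Let $\iota_e(x,t)=\mathbf 1[x_e>t]$ for $e\in F_1$, and $\iota_e(x,t)=\mathbf 1[x_e\le t]$ for $e\in F_0$. Put $j(x,t)=\sum_e\iota_e(x,t)$. Then $\lambda(x)$ is the length of $I_0(x)=\{t\ge u:j(x,t)=0\}$. Newton's formula gives
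$$Q(j(x,t))=\sum_{S\subseteq F_1\cup F_0,\ |S|\le K}\alpha_S\prod_{e\in S}\iota_e(x,t), \tag{7}$$
where $\alpha_S$ is the $|S|$-th forward difference of $Q$ at $0$. Thus $|\alpha_S|\le2^{|S|}$ and $\sum_S|\alpha_S|\le(2r+1)^K$.

The error of $Q$ must not be integrated over a long range of times. We restrict the range using a second vector $x'$. Put $R=r^2b/\varepsilon$ and
$$I(x')=\{t\ge u:\ \max_{F_1}x'-R\le t<\min_{F_0}x'+R\},\qquad\phi(x,x')=\int_{I(x')}Q(j(x,t))\,dt.$$
Let $\rho=\|x-x'\|_\infty$. The set $I_0(x)\setminus I(x')$ has length at most $2(\rho-R)_+$, and $I(x')\setminus I_0(x)$ has length at most $2(R+\rho)$. Therefore
$$|\phi(x,x')-\lambda(x)|\le2\rho^2/R+2\varepsilon^2(R+\rho).$$

Let $W'$ be an independent copy of $W$, and put $f(x)=\mathbb E\,\phi(x+W,\,x+rW')$. We have $\mathbb E\|W-rW'\|_\infty^2\le r(1+r)^2b^2\le(2r^2b)^2$, so
$$|f(x)-\mathbb E\lambda(x+W)|\le14r^2b\varepsilon.$$

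It remains to estimate $f$ without bias. By (7), $\phi=\sum_S\alpha_S\phi_S$, where $\phi_S(x,x')$ is the length of the intersection of $I(x')$ with $|S|$ half-lines. This function depends on $x$ only through the coordinates in $S$, and it is 1-Lipschitz in each of its variables. Put
$$f_S(x)=\mathbb E\,\phi_S(x+W,\,x+rW').$$
When differentiating $f_S$, let the first derivative fall on $\phi_S$ and all further derivatives fall on the densities of $W$ and $rW'$. For every multi-index $\beta$, Bernstein's inequality gives
$$|\partial^\beta\partial_ef_S|\le2\prod_{e'}\Omega_{e'}^{\beta_{e'}},\qquad\Omega_{e'}=\begin{cases}\Omega+\Omega/r,&e'\in S,\\ \Omega/r,&e'\notin S.\end{cases} \tag{8}$$
Note that $\sum_{e'}\Omega_{e'}^2\le5K\Omega^2$.

Let $\nabla^2$ be the Laplacian, and define
$$\psi_S=\sum_{i\ge0}\frac{(-1/2)^i}{i!}(\nabla^2)^if_S.$$
By (8), the series converges and $|\partial_e\psi_S|\le2\exp(5K\Omega^2/2)$. Taylor expansion gives
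$$\mathbb E\psi_S(x+Z)=\sum_{i\ge0}\frac{(1/2)^i}{i!}(\nabla^2)^i\psi_S(x)=f_S(x),$$
where (8) makes all the series absolutely convergent. Take $\psi=\sum_S\alpha_S\psi_S$, and use $2(2r+1)^K\le r^{2K}$. ∎

### 4.4 Upper bounds for graphs

We can now add up the local estimators. Large components carry little weight in Lemma 4.3, so they may be treated with less precision.

**Proposition 4.6.** *For large $N$, put*
$$\delta^+=\sigma\min\Big\{\sqrt{\ln D},\ \frac{D^{1/4}(\ln D)^{3/2}}{\sqrt{\ln N}}\Big\}.$$
*There are estimators, measurable in $(u,Y)$, such that $\mathbb E|\hat\Lambda_u-\Lambda_u|\le CN\delta^+$ for all positive weights on $G$ and all $u\ge0$.*

*Proof.* Take $\sigma=1$. The expected maximum of the absolute values of $j\ge2$ standard normal variables is at most $C\sqrt{\ln j}$. So Lemma 4.4(a) gives
$$\mathbb E|\Sigma_m(Y)-\Sigma_m(w)|\le CN\sqrt{\ln(mD)}. \tag{9}$$
Summing with the weights of Lemma 4.3 proves the first bound in the minimum.

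For the second, fix $m$ and put
$$r=mD,\qquad\varepsilon=r^{-2}D^{-2m},\qquad K=\lceil\sqrt r\ln(2/\varepsilon^2)\rceil,\qquad\Omega^2=\frac{\ln N}{32K}.$$
Then $\max\{m,\sqrt D\}\le K\le Cm^{3/2}\sqrt D\ln D$. We claim that there is an estimator $\Psi_m$ with
$$\mathbb E|\Psi_m(Y)-\Sigma_m(w)|\le\frac{CN\ln r}\Omega. \tag{10}$$
If $\Omega^2<\ln r$, this follows from (9). So assume $\Omega^2\ge\ln r$.

First, we choose $W$. Let $q=\lceil\ln r\rceil+1$, and let $V$ have density proportional to $(\sin y/y)^{2q}$. Its characteristic function is supported in $[-2q,2q]$. The normalizing integral is at least $2(\sin1)^{2q}\ge2^{1-q}$. Hence
$$\mathbb E|V|^{2q-2}\le\pi2^{q-1}\le3^{2q-2}.$$
Let the coordinates of $W$ be independent copies of $2qV/\Omega$. Lemma 4.5 applies with $b=6q/\Omega$. For any set $F$ of at most $2r$ edges,
$$\mathbb E\max_{e\in F}|W_e|\le(2r)^{1/(2q-2)}\,b\le3b. \tag{11}$$

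Let $\Psi_m$ be the sum of the functions $\psi$ of Lemma 4.5, over all vertices $v$ and all pairs in Lemma 4.4(b). For each $v$, the corresponding part of $\Psi_m(Y)$ has mean within $D^{2m}\cdot14r^2b\varepsilon=14b$ of $\mathbb E(\tau_{v,m}(w+W)-u)_+$. By Lemma 4.4(a) and (11), the latter is within $3b$ of $(\tau_{v,m}(w)-u)_+$. So the bias of $\Psi_m$ is at most $17Nb$.

A given edge occurs in the families of at most $D^m$ vertices. Using $K\ge m$ and $\Omega^2\ge\ln r$, we obtain
$$|\partial_e\Psi_m|\le D^{3m}r^{2K}\exp(3K\Omega^2)\le\exp(8K\Omega^2)=N^{1/4}.$$
By the Poincaré inequality, the variance is at most $DN^{3/2}$. In the present case $\sqrt D\le K\le\ln N$. So the standard deviation is at most $N^{3/4}\ln N\le CN/\Omega$. This proves (10).

Finally, put $\hat\Lambda_u=\sum_m\Psi_m(Y)/(m(m-1))$. The construction is measurable in $(u,Y)$. By (10), the expected error is at most
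$$CN\,\frac{D^{1/4}\sqrt{\ln D}}{\sqrt{\ln N}}\sum_{m\ge2}\frac{m^{3/4}\ln(mD)}{m(m-1)}\le CN\,\frac{D^{1/4}(\ln D)^{3/2}}{\sqrt{\ln N}}.\qquad∎$$

## 5 Optimality results

We now combine the two previous sections. Recall that $\Phi(\delta)=(n\delta/L)\ln(L/\delta)$ is the order of the bound in Theorem 2.3.

**Theorem 5.1** (optimality for Vietoris–Rips filtrations). *Fix $k\ge0$, and let $N$ be large in terms of $k$. Let $n=N-1$ if $k=0$, and let $2\le n\le N^{k+1}$ if $k\ge1$. If $L\ge100\,n\sigma\sqrt{\ln N}$, then*
$$\mathcal R_E(\mathcal M_k(N,n,L))\asymp_k\Phi\big(\sigma\sqrt{\ln N}\big).$$

*Proof.* For $k\ge1$, the lower bound is Proposition 3.9. For $k=0$, it follows from Propositions 3.6(a) and 3.8, applied to the complete graph.

For the upper bound, replace the negative entries of $Y$ by zero, and compute $\hat\Lambda_u$ from the $n$ longest finite intervals of the resulting barcode. Pad both lists of lengths with zeros. By bottleneck stability, their $j$-th largest entries differ by at most $2\|Y-w\|_\infty$. Hence
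$$\mathbb E|\hat\Lambda_u-\Lambda_u|\le2n\sigma\,\mathbb E\|Z\|_\infty\le Cn\Delta,$$
and Lemma 4.1 applies. ∎

**Theorem 5.2** (transition for weighted graphs). *Let $G$ be a connected $D$-regular graph with $N$ vertices, where $D\ge3$ and $N$ is large. Let $n=N-1$, $L\ge100\,n\sigma\sqrt{\ln N}$ and $\mathcal F=\mathcal W(G,L)$.*

*(a) If $\gamma>0$, $D\ge(\ln N)^{2+\gamma}$ and $N$ is large in terms of $\gamma$, then*
$$\mathcal R_E(\mathcal F)\asymp_\gamma\Phi\big(\sigma\sqrt{\ln D}\big).$$

*(b) For every $D$, with $\delta_0=\sigma\min\{1,D^{1/4}/\sqrt{\ln N}\}$,*
$$c\,(\ln D)^{-3/2}\,\Phi(\delta_0)\le\mathcal R_E(\mathcal F)\le C\,(\ln D)^{3/2}\,\Phi(\delta_0).$$

*Both statements also hold for $\mathcal R_\Lambda(\mathcal F)$, the risk of estimating the weight of a minimum spanning tree, with $N\delta$ in place of $\Phi(\delta)$.*

*Proof.* The lower bounds follow from Propositions 3.6 and 3.8, since $D/4\le r\le D$. The upper bounds follow from Proposition 4.6, using Lemma 4.1 for the entropy and $u=0$ for the total length.

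Every noise level $\delta$ that occurs differs from $\Delta$ by a factor of at most $C(\ln N)^3$, while $L/\Delta\ge N$. So $L\ge3\delta$ and $\ln(L/\delta)\asymp\ln(L/\Delta)$, which gives the bounds in the stated form. ∎

For example, fix $\sigma$ and let $D=(\ln N)^{\alpha+o(1)}$. If $0<\alpha<2$, the best error per vertex for the spanning tree weight is $(\ln N)^{(\alpha-2)/4+o(1)}$, which tends to zero. If $\alpha>2$, it has order $\sqrt{\ln\ln N}$, which tends to infinity.

**Remark 5.3.** Computing the minimum spanning tree of $Y$ does not achieve the gain below the threshold. Take constant weights $w$ and the set $I$ from Proposition 3.8. Fix a spanning tree of $G-I$, and attach each vertex of $I$ to it by its lightest noisy edge. Each vertex has at least $\lceil D/2\rceil\ge2$ choices. So the expected noisy weight of this tree is below the true value by at least $cN\sigma\sqrt{\ln D}$, and the same holds for the minimum spanning tree of $Y$.

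## 6 Conclusions and future work

Under condition (1), the stability bound of [1] describes, up to constants, the smallest possible error for persistent entropy when a large general metric space is observed with Gaussian noise. For 0-th barcodes of regular graphs, denoising gains only a constant factor when $D\ge(\ln N)^{2+\gamma}$. When $D\le(\ln N)^{2-\gamma}$, it reduces the effective noise by a power of $\ln N$, and Theorem 5.2 determines that power.

Theorem 5.2(b) leaves a factor $(\ln D)^3$ between the two bounds. Our results are consistent with the single formula
$$\delta\asymp\sigma\sqrt{\ln\big(1+\sqrt D/\ln N\big)},$$
which we have not proved. The metrics in our lower bounds need not be Euclidean, so point clouds in a fixed dimension may allow better rates. Finally, the constants have not been optimized, and the estimator of Section 4 uses the exact noise law. A practical version, and the analogous rates for the entropy summary functions of [1], remain to be found.
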